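# The Second-Order Delay of Open-Loop Sampling Policies for Quickest Change Detection with Observation-Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection when the signal is read through one of finitely many actions, the actions are scheduled without feedback, and the average cost of using and switching them is constrained. Lau and Tay gave the first-order delay of Markov policies of finite window size and left infinite windows open. We treat all open-loop policies and determine the order of the second term of the optimal delay. At average run length $\gamma$, the first term is $(\log\gamma)/I$, where $I$ is the value of a linear program. When switching is costly, the second term is $\Theta((\log\gamma)^{1/3})$ for all but finitely many binding budgets. If some action carries no information about some change, our upper bound has an extra factor $(\log\log\gamma)^{1/3}$. Among policies of any fixed window size, even those tuned to $\gamma$, the best second term is $\Theta((\log\gamma)^{1/2})$. The cube-root bound is attained by the generalized likelihood ratio (GLR) CuSum stopping time with a periodic policy whose period matches the detection delay.

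**Index Terms.** Quickest change detection, GLR CuSum, open-loop sampling, switching cost, second-order asymptotics.

## I. Introduction

In quickest change detection (QCD), the distribution of a signal changes at an unknown time, and an observer must raise an alarm soon afterwards while keeping false alarms rare [1], [2]. In sensor networks and surveillance systems, the observer often sees only part of the signal at each step. An action selects that part, and moving from one action to another consumes power or bandwidth. When feedback to the sensors is slow or absent, the actions have to be scheduled in advance.

A schedule then faces two opposing demands. Frequent switching spends budget that could buy better observations. Rare switching creates long stretches of poor observations, in which the change may occur. This paper determines how much delay the conflict costs.

### A. Related Work

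Earlier work falls into three groups. In the first, actions depend on past observations. Sampling and experiment budgets are studied in [3]–[5]. Second-order optimality for multi-stream sampling is proved in [6], and first-order optimality for controlled sensing in [7], [8]. These procedures need feedback and do not charge for switching.

The second group charges for switching in adaptive search problems [9], [10], where the anomaly is present from the start.

The third group concerns data-independent schedules and periodic models. Randomized surveillance policies are analyzed in [11], and first-order optimality for a given periodic model is proved in [12]. The closest work is that of Lau and Tay [13], who introduced the average observation-switching cost (AOSC). Their Theorem 1 states first-order optimality of the GLR CuSum for open-loop Markov policies of finite window size with one recurrence class. They show that window size one suffices in this class, reduce policy design to a linear program with a combinatorial constraint, and pose infinite windows as an open direction. We know of no earlier second-order result for this problem.

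### B. Our Contributions

Let $b=\log\gamma$, and let $I$ be the value of the program of [13] without its combinatorial constraint.

1. We prove that every open-loop policy, with any stopping time, has delay at least $b/I-O(\log b)$. The policy may be randomized, have unlimited memory and depend on $\gamma$.
2. We construct a periodic policy with delay $b/I+O(b^{1/3})$. If some action is uninformative about some change, the remainder is $O((b\log b)^{1/3})$.
3. When switching is costly and the budget binds, we prove the converse bound $b/I+cb^{1/3}$, with finitely many budgets excepted.
4. Under the same condition, the optimal delay for each fixed window size is $b/I+\Theta(b^{1/2})$. Thus window size one suffices to first order, but no fixed window size suffices to second order.

Section II states the problem, and Section III examines the cost constraint. Section IV contains the lower bounds. Section V gives the policies and the main theorem, and Section VI concludes. Proofs are in the appendices.

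*Notations:* We write $a^{1:t}=(a_1,\dots,a_t)$, $x^+=\max(x,0)$, and $\wedge,\vee$ for minimum and maximum. The positive constants $c,C$ may change between lines and depend only on the distributions, the costs and the budget. Asymptotic statements refer to $\gamma\to\infty$, and inequalities involving $\gamma$ are asserted for all sufficiently large $\gamma$.

## II. Problem Formulation: Open-Loop Sampling with a Switching Budget

The variables $X_1,X_2,\dots$ are independent, with pdf $p_0$ for $t<\nu$ and $p_m$ for $t\ge\nu$. Both $\nu\ge1$ and $m\in\{1,\dots,M\}$ are unknown. At time $t$, an action $A_t$ from a finite set $\mathcal A$ yields $Y_t=A_t(X_t)$, with conditional pdf $p_0(\cdot\mid A_t)$ or $p_m(\cdot\mid A_t)$. We write $\mathbb E_{\nu,m}$ for the corresponding expectation, and $\mathbb E_\infty$ when no change occurs.

For $Y\sim p_m(\cdot\mid a)$, put
$$Z_{m,a}=\log\frac{p_m(Y\mid a)}{p_0(Y\mid a)},\qquad D_m(a)=\mathbb E Z_{m,a}.$$
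An action $a$, or a time at which it is used, is *informative* for $m$ if $D_m(a)>0$. We assume that:

- every $m$ has an informative action;
- $p_m(\cdot\mid a)$ and $p_0(\cdot\mid a)$ are mutually absolutely continuous;
- $\mathbb E e^{\varepsilon_0Z_{m,a}}<\infty$ for some $\varepsilon_0>0$ and all $m,a$.

The last two assumptions hold for the Gaussian and finite-alphabet models of [13].

**Definition 1.** An *open-loop policy* $\pi$ is any law for an action sequence $(A_t)$ that is independent of the signal. It has *window size* $W$ if $(A_t)$ is a time-homogeneous Markov chain of order $W$.

For a stopping time $\tau$ of $\mathcal F_t=\sigma(A^{1:t},Y^{1:t})$, the average run length is $\mathrm{ARL}=\mathbb E_\infty\tau$. The worst-case average detection delay [1] is
$$\mathrm{WADD}=\max_m\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_{\nu,m}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].\tag{1}$$
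Using $a'$ immediately after $a$ costs $\mathcal C[a,a']\ge0$. We measure the cost per unit of operating time,
$$\mathrm{AOSC}=\frac{\mathbb E_\infty\sum_{t=2}^{\tau}\mathcal C[A_{t-1},A_t]}{\mathbb E_\infty\tau}.\tag{2}$$

In [13] the cost is averaged over an infinite horizon, regardless of $\tau$. Once all open-loop policies are admitted, that average restricts nothing: one can truncate $\tau$ at a very late deterministic time and use the cheapest actions afterwards. This is why we use (2).

For a fixed finite-window policy with one recurrence class, the two averages differ by $O(1/\mathrm{ARL})$, by the Poisson equation and optional stopping. Our lower bounds tolerate such a difference. The policies we construct satisfy both versions of the constraint.

For a budget $\alpha$, define
$$V(\gamma)=\inf\{\mathrm{WADD}:\ \gamma\le\mathrm{ARL}<\infty,\ \mathrm{AOSC}\le\alpha\},\tag{3}$$
where the infimum is over all open-loop policies and stopping times. Let $V_W(\gamma)$ be the same infimum over policies of window size $W$. A pair $(\tau,\pi)$ satisfying the constraints is *feasible*.

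All our upper bounds use the GLR CuSum stopping time
$$\tau_\pi=\inf\Big\{t:\max_m\max_{k\le t}\sum_{i=k}^t\log\frac{p_m(Y_i\mid A_i)}{p_0(Y_i\mid A_i)}>\log(M\gamma)\Big\}.\tag{4}$$
Its ARL is at least $\gamma$ under every policy. Indeed, the sum of the $M$ Shiryaev–Roberts statistics exceeds $M\gamma$ at $\tau_\pi$, and this sum minus $Mt$ is a zero-mean martingale when there is no change.

## III. Properties of the AOSC Constraint

**Definition 2.** A *circulation* is a probability mass function $q$ on $\mathcal A^2$ with equal marginals. Its cost and information rates are
$$\mathcal C(q)=\sum_{a,a'}q(a,a')\mathcal C[a,a'],\qquad D_m(q)=\sum_{a,a'}q(a,a')D_m(a').$$

Every circulation is a convex combination of uniform distributions on the edges of simple cycles, loops included. Let $\alpha_{\min}=\min_q\mathcal C(q)$ and
$$I(\alpha)=\max\{\min_mD_m(q):\ q\text{ a circulation},\ \mathcal C(q)\le\alpha\}.\tag{5}$$
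This function is concave, nondecreasing and piecewise linear. Let $\alpha_{\max}$ be its smallest maximizer. From now on we fix $\alpha>\alpha_{\min}$ and write $I=I(\alpha)$, which is positive.

The following condition is needed only for the second-order lower bounds.

**Condition 1.**

(a) Switching is costly: every simple cycle $a_1,\dots,a_k,a_{k+1}=a_1$ with $k\ge2$ satisfies $\sum_i\mathcal C[a_i,a_{i+1}]>\sum_i\mathcal C[a_i,a_i]$.

(b) The budget binds: $\alpha\le\alpha_{\max}$.

(c) $I\ne D_m(a)$ for all $m$ and $a$.

Part (a) holds whenever the cost is an activation cost plus a positive charge for each change of action, as for the matrix $\mathcal C^3$ in [13]. Since $I(\cdot)$ increases strictly up to $\alpha_{\max}$, part (c) excludes at most $M|\mathcal A|$ binding budgets. Some exclusion is unavoidable, since at special budgets a single action may be optimal.

**Lemma 1.** *There are a probability vector $\lambda$ and numbers $\mu,\mu'\ge0$ such that every circulation satisfies*
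$$\sum_m\lambda_mD_m(q)+\mu'\sum_{a\ne a'}q(a,a')\le I+\mu(\mathcal C(q)-\alpha).\tag{6}$$
*Under Condition 1 we can take $\mu'>0$.*

*Proof:* Given in Appendix A.

Consider a fixed finite-window policy with one recurrence class that meets the budget. Its rate in [13, Theorem 1] is $\min_mD_m(q)$, where $q$ is the stationary law of two consecutive actions. Under Condition 1 this rate is strictly below $I$. This follows from (6) if $q$ has off-diagonal mass, and from part (c) otherwise. Such policies can approach the rate $I$, as Section V-A shows, but attaining it requires them to vary with $\gamma$.

## IV. Asymptotic Lower Bounds for Open-Loop Policies

We begin with first-passage estimates that hold uniformly over schedules. Fix $m$, a time $s$, and a deterministic action sequence with infinitely many informative times. Let $Z_t$ be independent with the laws of $Z_{m,A_t}$, and put
$$g_m(t)=\sum_{i=1}^tD_m(A_i),\qquad T_x=\min\Big\{t>s:\sum_{i=s+1}^tZ_i\ge x\Big\},\qquad \Delta_x=g_m(T_x)-g_m(s).\tag{7}$$

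**Lemma 2.** *For $x\ge2$, $1\le h\le x-2$ and $0<\kappa\le c$:*

(a) $x\le\mathbb E\Delta_x\le x+C\log x$ *and* $\mathbb E(\Delta_x-x)^2\le Cx$;

(b) $\mathbb E|\Delta_x-\Delta_{x-h}-h|\le C(\sqrt h+\log x)$;

(c) $\mathbb P(T_x=t)\le C/\sqrt x$ *for all $t$, and $T_x$ is an informative time*;

(d) $\kappa^{-1}\log\mathbb E e^{\kappa\Delta_x}\le x+C(\kappa x+\log x)$.

*Proof:* Given in Appendix B.

Next we combine Lemma 1 with a change of measure in the manner of Lai [2].

**Proposition 1.** $V(\gamma)\ge b/I-C\log b$.

*Proof:* Given in Appendix C.

The next bound is the main converse.

**Proposition 2.** *Under Condition 1, $V(\gamma)\ge b/I+cb^{1/3}$.*

*Proof:* Given in Appendix D.

The proof selects change points by optimal stopping with a quadratic penalty. This adapts the inf-convolution used for viscosity solutions [14] to a schedule whose future is random. If the excess delay is $R$, a fixed fraction of the resulting passage times must lie within $O(R)$ of a switch. An exchange argument of the kind used for submodular functions [15] then shows that this takes order $b/R^2$ switches per $b$ steps. Lemma 1 allows only $O(R)$.

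A finite Markov chain cannot concentrate its switches at a prescribed distance from the change point. We quantify this using an inequality of Borwein and Erdélyi [16].

**Proposition 3.** *Under Condition 1, for each $W\ge1$ there is $c_W>0$ such that $V_W(\gamma)\ge b/I+c_Wb^{1/2}$.*

*Proof:* Given in Appendix E.

## V. Optimal Open-Loop Policies

Let $q^*$ solve (5) with $\mathcal C(q^*)\le\alpha\wedge\alpha_{\max}$. Let $q_{\min}$ be the circulation of a cycle of cost $\alpha_{\min}$.

### A. Window Size $W=1$

Let $q_u$ be uniform on $\mathcal A^2$, let $\varepsilon=b^{-1/2}$, and set
$$q_\varepsilon=(1-(1+K)\varepsilon)q^*+\varepsilon q_u+K\varepsilon q_{\min}.$$
Choose the constant $K$ so that $\mathcal C(q_\varepsilon)\le\alpha-\varepsilon$. Let $\pi$ be the stationary Markov chain whose consecutive actions have law $q_\varepsilon$.

**Proposition 4.** *The pair $(\tau_\pi,\pi)$ is feasible and has $\mathrm{WADD}\le b/I+Cb^{1/2}$.*

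*Proof:* Given in Appendix F.

### B. Periodic Policies with Gradual Transitions

We first describe the idea informally. If the period equals the detection delay, every change point is followed by the same total information over one period. The detection time still fluctuates by about $\sqrt b$, so an abrupt drop in the information rate costs that much delay.

We therefore spread each transition over $b/R$ steps, interleaving the old and new actions in blocks of length $R$. This reduces the loss to $O(R)$ and uses about $b/R^2$ switches. The two effects balance at $R=b^{1/3}$.

Set $\chi=1$ if $D_m(a)>0$ for all $m,a$, and $\chi=\log b$ otherwise. Let $R$ be the least multiple of $|\mathcal A|!$ above $(\chi b)^{1/3}$ if $\alpha\le\alpha_{\max}$, and above $\log b$ if $\alpha>\alpha_{\max}$. Write $q^*=\sum_{i=1}^k\omega_iq_i$, where $\omega_i>0$ and each $q_i$ is a cycle. Given positive integer constants $K_1,K_2$, construct $\pi$ as follows.

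1. Choose multiples $P_i$ of $R$ with $|P_i-\omega_i(b/I+K_1R)|\le R$. Put $P=\sum_iP_i$ and $\ell=P/R$. Divide $[0,P)$ into consecutive intervals $J_i$ of lengths $P_i$.
2. Let $\xi$ be uniform on $[0,\ell]$ if $\chi=1$. Otherwise let $\mathbb P(\xi>u)=\ell/(\ell+u)$ for $u\ge0$. Define
$$f_i(t)=\mathbb P(t-\xi\in J_i+P\mathbb Z).\tag{8}$$
3. For $j=1,\dots,P/R$, assign block $j$ to an index $i$ that maximizes $R^{-1}\int_0^{jR}f_i$ minus the number of earlier blocks assigned to $i$. In that block, follow cycle $i$ for $R$ steps from a fixed starting action.
4. Append $K_2R$ steps of the cycle $q_{\min}$, and repeat the whole sequence periodically.

The policy is deterministic, since $\xi$ serves only to define $f_i$. Step 3 is a greedy rounding rule for the chairman assignment problem [17].

**Proposition 5.** *For suitable $K_1,K_2$, the pair $(\tau_\pi,\pi)$ is feasible and has $\mathrm{WADD}\le b/I+CR$.*

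*Proof:* Given in Appendix G.

### C. The Optimal Delay

Propositions 1–5 together give our main result.

**Theorem 1.** *Let $\alpha>\alpha_{\min}$ and $b=\log\gamma$.*

(i) *For every cost matrix,*
$$-C\log b\le V(\gamma)-b/I\le C(\chi b)^{1/3}.$$
*If $\alpha>\alpha_{\max}$, then $V(\gamma)=b/I+O(\log b)$.*

(ii) *Under Condition 1, $V(\gamma)-b/I\ge cb^{1/3}$. If also $D_m(a)>0$ for all $m,a$, then*
$$V(\gamma)=\frac{\log\gamma}{I}+\Theta\big((\log\gamma)^{1/3}\big).$$

(iii) *Under Condition 1, for every fixed $W\ge1$,*
$$V_W(\gamma)=\frac{\log\gamma}{I}+\Theta\big((\log\gamma)^{1/2}\big).$$

*The GLR CuSum attains all the upper bounds.*

As an example, let action $a\in\{1,2\}$ read a sensor whose law changes from $\mathcal N(0,1)$ to $\mathcal N(a,1)$, and let $\mathcal C[a,a']=\mathbf 1\{a'=2\}+\mathbf 1\{a\ne a'\}$. For every $0<\alpha<1$ we have $I=(1+3\alpha)/2$, and the expansions in (ii) and (iii) both apply.

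## VI. Conclusion and Future Work

We determined the first-order delay over all open-loop policies under a switching budget. Under Condition 1, the second term has exponent $1/3$ in $\log\gamma$, whereas every fixed window size gives exponent $1/2$.

We have not determined whether the factor $(\log\log\gamma)^{1/3}$ is needed when some action is uninformative. The constants in the second terms, the second-order behavior for binding budgets outside Condition 1, and the endpoint $\alpha=\alpha_{\min}$ also remain to be studied.

## Appendix A: Proof of Lemma 1

Let $\mu$ be the left derivative of $I(\cdot)$ at $\alpha$. By concavity, every circulation satisfies
$$\min_mD_m(q)\le I(\mathcal C(q))\le I+\mu(\mathcal C(q)-\alpha).$$
The minimax theorem provides $\lambda$ for which (6) holds with $\mu'=0$.

Under Condition 1(b), $\mu>0$. Let $q^\circ$ be the circulation supported on loops with the same marginal as $q$. Condition 1(a) and cycle decomposition give $\mathcal C(q)\ge\mathcal C(q^\circ)+c\sum_{a\ne a'}q(a,a')$. Also $D_m(q^\circ)=D_m(q)$. Applying the inequality already proved to $q^\circ$ gives (6) with $\mu'=c\mu$. ∎

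## Appendix B: Proof of Lemma 2

Uninformative steps have $Z_t=0$, so we delete them and take $s=0$. Write $g=g_m$, $T=T_x$, $S_t=\sum_{i\le t}Z_i$ and $\tilde S_t=S_t-g(t)$. The increments have finitely many laws, each with positive mean. Since $\mathbb E e^{-Z_t}=1$, each law is nondegenerate and has a finite moment generating function near zero.

Optional stopping gives
$$\mathbb E g(T\wedge t)=\mathbb ES_{T\wedge t}\le x+\Big(\mathbb E\sum_{i\le T\wedge t}Z_i^2\Big)^{1/2}\le x+C\big(\mathbb Eg(T\wedge t)\big)^{1/2}.$$
Hence $\mathbb ET\le Cx$, $\mathbb E\tilde S_T=0$ and $\mathbb E\tilde S_T^2\le Cx$. The overshoot $O_x=S_T-x\ge0$ satisfies
$$\mathbb Ee^{\varepsilon_0O_x}\le\mathbb E\sum_{i\le T}e^{\varepsilon_0Z_i}\le Cx,$$
so $\mathbb EO_x^2\le C\log^2x$. The identity $\Delta_x=x+O_x-\tilde S_T$ now gives (a). It also gives (b), because
$$\mathbb E(\tilde S_{T_x}-\tilde S_{T_{x-h}})^2\le C\,\mathbb E(\Delta_x-\Delta_{x-h})\le C(h+\log x).$$

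For (c), if $g(t)\le x/2$, Chebyshev's inequality gives $\mathbb P(S_t\ge x)\le C/x$. Otherwise $t\ge cx$, and the Berry–Esseen theorem gives $\mathbb P(x-z\le S_{t-1}<x)\le C(1+z)/\sqrt x$ for all $z\ge0$. Take $z=Z_t^+$ and average.

For (d), Taylor's formula gives $\log\mathbb Ee^{-uZ_t}\le-u(1-Cu)\mathbb EZ_t$ for small $u>0$. Choose $u=2\kappa(1+O(\kappa))$ with $u(1-Cu)=2\kappa$. Then $e^{2\kappa g(t)-uS_t}$ is a supermartingale. The Cauchy–Schwarz and Jensen inequalities yield
$$\mathbb Ee^{\kappa\Delta_x}\le(\mathbb Ee^{uS_T})^{1/2}\le e^{ux/2}(Cx)^{u/(2\varepsilon_0)},$$
which proves (d). ∎

## Appendix C: Proof of Proposition 1

Suppose a feasible pair has $\mathrm{WADD}\le v$, where $|v-b/I|\le\sqrt b$. Put
$$H=\lceil b^4\rceil,\qquad\beta=b-7\log H,\qquad r=(\beta-1)/v.$$
The only cost bound we use is $\mathrm{AOSC}\le\alpha+1/H$.

*Step 1: Selecting a block.* Let $\bar n=\mathbb E_\infty\lceil\tau/H\rceil\ge\gamma/H$ and $c_k=\sum_{t=kH+2}^{(k+1)H}(\mathcal C[A_{t-1},A_t]-\alpha)$. Allowing for block boundaries and the last incomplete block, the cost bound gives
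$$\sum_{k\ge0}\mathbb E_\infty[c_k;\tau>kH]\le C\bar n+CH\le C\bar n.$$
Consequently
$$\sum_{k\ge0}\mathbb E_\infty\big[c_k+\bar n\mathbf 1\{\tau\le(k+1)H\};\ \tau>kH\big]\le C\sum_{k\ge0}\mathbb P_\infty(\tau>kH).$$
For some $k$, the conditional mean of the integrand given $\tau>kH$ is therefore at most $C$. Condition on this event, move the time origin to $kH$, and write $\mathbb P,\mathbb E$ for the resulting law. Since $c_k\ge-CH$,
$$\mathbb E\sum_{t=2}^H(\mathcal C[A_{t-1},A_t]-\alpha)\le C,\qquad\mathbb P(\tau\le H)\le CH^2/\gamma.\tag{9}$$

*Step 2: Passage times.* Fix $m$ and let $\mathcal G_t=\sigma(A^{1:t})$. For a $(\mathcal G_t)$-stopping time $\sigma$, let $T(\sigma)$ be the passage time in (7) with $s=\sigma$ and $x=\beta$. Its increments are $Z_{t,A_t}$, read from a fresh array of independent variables $Z_{t,a}$ distributed as $Z_{m,a}$. We claim that, for $E\in\mathcal G_\sigma$,
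$$\mathbb E\big[(T(\sigma)\wedge H-\sigma)^+;E\big]\le v\,\mathbb P(E)+H^{-3}.\tag{10}$$

Let the change occur at time $\sigma+1$. The actions and the subsequent log-likelihood ratios then have the same joint law as the actions and the simulated increments, so we may compute $T(\sigma)$ from the observations. Applying (1) on each event $E\cap\{\sigma=s\}$ bounds the expectation of $(\tau-\sigma)^+\mathbf 1_E$ by $v\,\mathbb P(E)$.

On $\{\tau<T(\sigma)\wedge H\}$, the likelihood ratio at $\tau$ is at most $e^\beta$. By (9), this event has probability at most $Ce^\beta H^2/\gamma=CH^{-5}$ under the change. Multiplying by $H$ proves (10).

We call a time a *randomized stopping time* if it becomes a $(\mathcal G_t)$-stopping time once the arrays already used are fixed. By conditioning on those arrays, (10) extends to such times.

*Step 3: Repeated passages.* Let $\sigma\le t\le H$, with $t$ deterministic, and let $E\in\mathcal G_\sigma$. Set $\sigma^{(0)}=\sigma$ and $\sigma^{(i+1)}=T(\sigma^{(i)})$. Let $n\le H$ be the number of indices with $\sigma^{(i)}<t$. Summing (10) gives
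$$\mathbb E[t-\sigma;E]\le v\,\mathbb E[n;E]+H^{-2}.$$

At least $n-1$ of these walks reach $\beta$ by time $t$. For each walk $S$, the process $e^{-S}$ is a mean-one martingale. Thus $\mathbb P(\inf S\le-u)\le e^{-u}$, and $-\inf S$ has mean at most one. Wald's identity for the walks truncated at $t$ gives
$$\mathbb E[g_m(t)-g_m(\sigma);E]\ge(\beta-1)\mathbb E[n;E]-\beta\mathbb P(E)\ge r\,\mathbb E[t-\sigma;E]-\beta\mathbb P(E)-H^{-1}.\tag{11}$$

Let $N$ be the number of switches in $A^{1:H}$. Closing this path with the edge $(A_H,A_1)$ produces a circulation. By (6) and (9),
$$\sum_m\lambda_m\mathbb Eg_m(H)+\mu'\mathbb EN\le IH+C.\tag{12}$$
By (11), $\mathbb Eg_m(H)\ge rH-\beta-1$ for every $m$. Hence $r\le I+Cb/H$, which gives $v\ge b/I-C\log b$. ∎

## Appendix D: Proof of Proposition 2

We retain the setting of Appendix C with $v=b/I+R$, where $b^{1/4}\le R\le b^{1/2}$. Steps 1–3 hold throughout this range and are reused in Appendix E. Fix $m$ with $\lambda_m>0$, and write $D=D_m$ and $g=g_m$.

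*Step 1: Consequences of a small excess delay.* We have $r\ge I-CR/b$. Combining (12) with the lower bounds on $\mathbb Eg_{m'}(H)$ for all $m'$ gives $\mathbb EN\le CRH/b$ and $\mathbb Eg(H)\le IH+CRH/b$. Using (11) with $t=H$, we obtain, for every stopping time $\sigma\le H$,
$$\mathbb EN\le CRH/b,\qquad\mathbb Eg(\sigma)\le I\,\mathbb E\sigma+CRH/b.\tag{13}$$

Divide $[0,H/2]$ into windows of length $n_0=\lceil4b/I\rceil$. By (11), the conditional mean increase of $g$ over a window is at least $In_0/2$, apart from a nonnegative error of mean at most $1/H$. The centered increases are martingale differences with total variance at most $CHb$. The Chebyshev and Markov inequalities give
$$\mathbb P(\Omega_0^c)\le Cb/H,\qquad\text{where }\Omega_0=\{g(\lfloor H/2\rfloor)\ge IH/5\}.\tag{14}$$

Replace all actions after time $H$ by one fixed informative action. This leaves (10)–(14) unchanged, and Lemma 2 now applies conditionally on the actions.

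*Step 2: Choosing change points.* By Condition 1(c), there are $\delta>0$ and $0<\eta<1/(10I)$ such that, whenever $|\vartheta-1/I|\le9\eta$,
$$1-D(a)\vartheta\ge\delta\ \text{ if }D(a)<I,\qquad1-D(a)\vartheta\le-\delta\ \text{ if }D(a)>I.\tag{15}$$
Put $\Lambda=\beta/\eta$. For $0\le y\le IH/5$, define
$$\Phi(y,t)=t+\frac{(g(t)-y)^2}{2\Lambda},\qquad U(y)=\min_\sigma\mathbb E\Phi(y,\sigma),$$
where $\sigma$ ranges over $(\mathcal G_t)$-stopping times.

The function $\Phi(y,\cdot)$ increases strictly once $g\ge y$. The problem therefore has a finite horizon, and it has a minimizer $\sigma_y$ that stops no later than the first time $g\ge y$. Randomized stopping times cannot do better. In particular, $g(\sigma_y)\le y+C$, and $\sigma_y\le H/2$ on $\Omega_0$.

By (10), (14) and Markov's inequality, $\mathbb P(T(\sigma_y)>H)\le Cb/H$. All steps after $H$ are informative. Lemma 2(a) and the Cauchy–Schwarz inequality thus bound the mean passage time spent after $H$ by $Cb\sqrt{b/H}=o(1)$. Hence
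$$\mathbb E[T(\sigma_y)-\sigma_y;E]\le v\,\mathbb P(E)+1\qquad(E\in\mathcal G_{\sigma_y}).\tag{16}$$

Take any $w>0$ for which $\beta/w$ is an integer. Let $y_j=jw$, and choose $J$ so that $y_J$ is the largest multiple of $\beta$ not exceeding $IH/6$. Write $\langle\cdot\rangle$ for the average over $0\le j<J$.

Since $\Phi(y,t)\ge t+(y-g(t))/I-\Lambda/(2I^2)$, equations (13) and (14) give $U(y)\ge y/I-CRH/b$. Here we apply (13) to $\sigma_y\wedge H$ and use $g(\sigma_y)-g(\sigma_y\wedge H)\le CH\mathbf 1_{\Omega_0^c}$. Also $U(y)\le Cb$ for $y\le\beta$, by stopping at zero. Telescoping yields
$$\langle U(y_j+\beta)-U(y_j)\rangle\ge\beta/I-CR.\tag{17}$$

Put $\sigma_j=\sigma_{y_j}$ and $T_j=T(\sigma_j)$, using independent arrays for different $j$. Define
$$\Delta_j=g(T_j)-g(\sigma_j),\qquad\theta_j=\frac{y_j-g(\sigma_j)}\Lambda,\qquad\Gamma_j=\mathbb E\Phi(y_j+\beta,T_j)-U(y_j+\beta)\ge0.$$
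Thus no randomized stopping time improves on $T_j$ by more than $\Gamma_j$ for the objective $\Phi(y_j+\beta,\cdot)$. For $z\in\{0,\beta\}$,
$$\Phi(y_j+z,T_j)-\Phi(y_j,\sigma_j)=T_j-\sigma_j-\theta_j(\Delta_j-z)+\frac{(\Delta_j-z)^2}{2\Lambda}.\tag{18}$$

Take $z=\beta$. By (16), Lemma 2(a) and $\theta_j\ge-C/\Lambda$, the mean of (18) is at most $v+C$. With (17), this gives
$$\langle\Gamma_j\rangle\le CR.\tag{19}$$

Next take $z=0$ and $E=\{\theta_j>1/I+\eta\}$. Continuing from $\sigma_j$ to $T_j$ on $E$ cannot improve on $\sigma_j$. Hence
$$\beta\,\mathbb E[\theta_j;E]\le(v+\eta\beta/2+C\log b)\,\mathbb P(E)+1,$$
and so $\mathbb E(\theta_j-1/I-\eta)^+\le1/\beta$.

On the other hand, using $\sigma_j$ for the parameter $y_j+\beta$ shows that $U(y_j+\beta)-U(y_j)\le\beta(\mathbb E\theta_j+\eta/2)$. By (17), $\langle\mathbb E\theta_j\rangle\ge1/I-\eta$. These two bounds give $\langle\mathbb E|\theta_j-1/I|\rangle\le4\eta$. Therefore
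$$\langle\mathbb P(B_j)\rangle\ge\tfrac12,\qquad\text{where }B_j=\{|\theta_j-1/I|\le8\eta\}.\tag{20}$$

*Step 3: Many passages end near a switch.* Let $h=\lceil C_0R\rceil$, with $C_0$ chosen at the end of this step. Fix an integer $C_1\ge1$ with $C_1D(a)\ge2$ for all informative $a$. Let $E_j$ be the event that $A_t$ is not constant on $\{t\ge1:|t-T_j|\le C_1h\}$.

The increment of $\Phi(y_j+\beta,\cdot)$ at time $t$ is $1-D(A_t)\vartheta_t$, where
$$\vartheta_t=\Lambda^{-1}\big(y_j+\beta-\tfrac12(g(t)+g(t-1))\big).$$
On $B_j$ and for $t>\sigma_j$, we have $\vartheta_t\le1/I+9\eta$. We also have $\vartheta_t\ge1/I-9\eta$ as long as $g(t)-g(\sigma_j)\le2\beta$. We compare $T_j$ with two other randomized stopping times.

The first stops later. On $B_j\cap\{D(A_{T_j})>I,\ \Delta_j\le3\beta/2\}$, continue after $T_j$ until $h$ steps have passed or a different action has been used. By (15), this lowers $\Phi$ by at least $\delta h$ outside $E_j$, and never raises it by more than one. Since $\mathbb P(\Delta_j>3\beta/2)=o(1)$,
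$$\Gamma_j\ge\delta h\,\mathbb P\big(B_j\setminus E_j,\ D(A_{T_j})>I\big)-o(h).$$

The second stops earlier. Let $T^-$ be the passage time of the same walk to level $\beta-h$, and put $\Delta'=g(T_j)-g(T^-)$. Stop at $T^-$ on $B_j\cap\{D(A_{T^-})<I\}$, and at $T_j$ otherwise. The saving is always at least $-C\Delta'$. By Lemma 2(b), $\mathbb E|\Delta'-h|=o(h)$. Hence the event $|\Delta'-h|>h/2$ has probability $o(1)$ and contributes $o(h)$ to $\mathbb E\Delta'$.

Suppose that $|\Delta'-h|\le h/2$ and $E_j$ does not occur. Then $T_j-T^-<C_1h$, since otherwise the last $C_1h$ steps would give $\Delta'\ge2h$. So the action is constant on $[T^-,T_j]$. If $B_j$ occurs and $D(A_{T_j})<I$, the saving is at least $\delta(T_j-T^-)\ge ch$. Otherwise it is zero. We obtain
$$\Gamma_j\ge ch\,\mathbb P\big(B_j\setminus E_j,\ D(A_{T_j})<I\big)-Ch\,\mathbb P(B_j\cap E_j)-o(h).$$

Adding the two bounds gives $2\Gamma_j\ge ch\,\mathbb P(B_j)-Ch\,\mathbb P(B_j\cap E_j)-o(h)$, with $c,C$ independent of $C_0$. By (19) and (20), a sufficiently large constant $C_0$ yields
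$$\langle\mathbb P(B_j\cap E_j)\rangle\ge c_*>0,\tag{21}$$
where $c_*$ does not depend on $R$, $w$ or the policy.

*Step 4: Few passages can share a switch.* Use $T_j\wedge T_{j+1}$ for the parameter $y_j+\beta$, and $T_j\vee T_{j+1}$ for $y_{j+1}+\beta$. This lowers the sum of the two objectives by exactly $w(g(T_j)-g(T_{j+1}))^+/\Lambda$. Thus
$$\mathbb E\big(g(T_j)-g(T_{j+1})\big)^+\le\Lambda(\Gamma_j+\Gamma_{j+1})/w.\tag{22}$$

Fix $0<\zeta<1/2$ and condition on the action sequence $A$. Define
$$l_j=\min\{t:\mathbb P(T_j\le t\mid A)\ge\zeta\},\qquad u_j=\max\{t:\mathbb P(T_j\ge t\mid A)\ge\zeta\}.$$
Then $l_j\le u_j$ and $\mathbb P(T_j\notin[l_j,u_j]\mid A)\le2\zeta$. For every $t$,
$$\#\{j<J:l_j\le t\le u_j\}\le1+\#\{j<J-1:l_{j+1}\le t\le u_j\}.\tag{23}$$
Indeed, if $j<j'$ are consecutive indices counted on the left, the last $i\in[j,j')$ with $u_i\ge t$ is counted on the right.

The interval $[l_{j+1},u_j]$ contains at most $1+C(g(u_j)-g(l_{j+1}))^+$ informative times. By conditional independence,
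$$\zeta^2\big(g(u_j)-g(l_{j+1})\big)^+\le\mathbb E\big[(g(T_j)-g(T_{j+1}))^+\mid A\big].$$
At most $Ch(N+1)$ times lie within $C_1h$ of a switch. Sum (23) over the informative ones and apply Lemma 2(c). Using (19) and (22), we find
$$\langle\mathbb P(E_j)\rangle\le2\zeta+\frac C{\sqrt b}\Big(\frac{h(\mathbb EN+1)}J+1+\frac{bR}{\zeta^2w}\Big).$$

Now take $R=\varepsilon b^{1/3}$ and $w=\beta/\lceil\beta/(LR\sqrt b)\rceil$, with constants $\varepsilon,L>0$. Since $J\ge cH/w$, (13) gives
$$\langle\mathbb P(E_j)\rangle\le2\zeta+CL\varepsilon^3+\frac C{\zeta^2L}+o(1).$$
Choose $\zeta$ small, then $L$ large, then $\varepsilon$ small. This contradicts (21). Hence no feasible pair has $\mathrm{WADD}\le b/I+\varepsilon b^{1/3}$ for large $\gamma$. ∎

## Appendix E: Proof of Proposition 3

We use the case $p=1$ of the theorem in [16]. If $f$ belongs to a $d$-dimensional shift-invariant space of continuous functions on $\mathbb R$, and $0<\rho<x/2$, then
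$$\sup_{[\rho,\,x-\rho]}|f|\le\frac{4d}\rho\int_0^x|f|.\tag{24}$$

Suppose a feasible pair with window size $W$ has $\mathrm{WADD}\le b/I+R$, where $R=\varepsilon\sqrt b$ and $\varepsilon\le1$. Apply Steps 1–3 of Appendix D with $w=\beta$.

Call $t$ *marked* if it is informative and $A_t$ differs from $A_{t-1}$ or $A_{t+1}$. For a large constant $L$, let $n_j$ count the marked times with $|g(t)-g(\sigma_j)-\beta|\le2L\sqrt b$. On $E_j\cap\{|\Delta_j-\beta|\le L\sqrt b\}$, the time $T_j$ lies within $C_1h$ of one of them. With $B_j'=B_j\cap\{\sigma_j\le H\}$, Lemma 2(a) and (c) give
$$\mathbb P(B_j\cap E_j)\le\frac C{L^2}+\mathbb P(\Omega_0^c)+\frac{Ch}{\sqrt b}\,\mathbb E[n_j;B_j'\cap\Omega_0].\tag{25}$$
On $\Omega_0$, all times counted by $n_j$ precede $H/2$. We may therefore compute $g$, the marks and $n_j$ from the original Markov schedule, without the replacement after $H$. We do so from now on and bound $\mathbb E[n_j;B_j']$.

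Let $e_t$ be independent unit exponentials, and put $\tilde g(t)=\sum_{\sigma_j<i\le t}D(A_i)e_i$. By Chebyshev's inequality, each time counted by $n_j$ satisfies $|\tilde g(t)-\beta|\le3L\sqrt b$ with conditional probability at least $1/2$.

The vectors $(A_{t-W},\dots,A_{t+1})$, padded by a dummy symbol before the policy starts, form a homogeneous Markov chain with at most $d=(|\mathcal A|+1)^{W+2}$ states. Conditioning on the past changes only its initial law. Watch this chain at the informative times after $\sigma_j$, killing it if none remain, and hold its state for the duration $D(A_t)e_t$. This gives a finite continuous-time Markov chain with some subgenerator $Q$.

The mean measure of the points $\{\tilde g(t):t>\sigma_j\text{ marked}\}$ on the event $B_j'$ therefore has density $f(x)=\varphi^\top e^{xQ}\psi$. Here $\varphi$ is the initial subprobability vector, and $\psi$ equals $1/D$ on marked states and zero elsewhere. As $\varphi$ varies, these functions span a shift-invariant space of dimension at most $d$. By (24) with $x=2\beta$ and $\rho=\beta/2$,
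$$\mathbb E[n_j;B_j']\le\frac{CdL}{\sqrt b}\int_0^{2\beta}f.$$

A Chernoff bound gives $\mathbb P(\tilde g(t)\le2\beta\mid A)\le e^{-c(g(t)-g(\sigma_j))}$ when $g(t)-g(\sigma_j)>3\beta$. Summing over informative times, we get
$$\int_0^{2\beta}f\le1+\mathbb E\big[\#\{t\text{ marked}:0<g(t)-g(\sigma_j)\le3\beta\};B_j'\big].$$

On $B_j'$ we have $|g(\sigma_j)-j\beta|\le C\beta$. Each marked time is thus counted for at most $C$ indices $j$, and only if $g(t)<IH/5$. There are at most $2N+2$ such marked times on $\Omega_0$, and at most $CH$ in any case. By (13), (14) and $J\ge cH/b$, the average of these integrals over $j$ is at most $CR$.

Substituting into (25) gives
$$\langle\mathbb P(B_j\cap E_j)\rangle\le C/L^2+CdL\varepsilon^2+o(1).$$
Taking $L$ large and then $\varepsilon$ small contradicts (21). ∎

## Appendix F: Proof of Proposition 4

Every transition probability is at least $\varepsilon/|\mathcal A|^2$. By Doeblin's bound, for a fixed function $f$ on $\mathcal A^2$, the Poisson equation has a solution bounded by $C/\varepsilon$. Optional stopping then gives, conditionally on any past up to time $s\ge1$,
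$$\Big|\mathbb E\sum_{t=s+1}^{\sigma}\big(f(A_{t-1},A_t)-\mathbb E_{q_\varepsilon}f\big)\Big|\le C/\varepsilon\tag{26}$$
for every integrable stopping time $\sigma\ge s$. Starting at $s=0$ changes the bound by at most a constant.

The ARL is finite, because from any history an alarm occurs within a bounded number of steps with probability bounded away from zero. Taking $f=\mathcal C$ in (26) gives
$$\mathbb E_\infty\sum_{t=2}^{\tau_\pi}(\mathcal C[A_{t-1},A_t]-\alpha)\le-\varepsilon(\gamma-1)+C/\varepsilon<0.$$
So the pair is feasible.

After a change at $s+1$, the time $\tau_\pi$ is at most $T_x$ with $x=\log(M\gamma)+1$. Apply (26) with $f(a,a')=D_m(a')$ to truncations of $T_x$. By Lemma 2(a),
$$(I-C\varepsilon)\,\mathbb E(T_x-s)\le x+C\log x+C/\varepsilon.$$
Since $\varepsilon=b^{-1/2}$, the delay bound follows. ∎

## Appendix G: Proof of Proposition 5

Until $K_1,K_2$ are chosen, the constants $c,C$ do not depend on them. For large $\gamma$ we have $cb\le P_i\le P\le Cb$ and $|P_i-\omega_iP|\le CR$.

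*Step 1: Rounding.* Let $d_i(j)$ be $R^{-1}\int_0^{jR}f_i$ minus the number of the first $j$ blocks assigned to $i$. The quantities compared when block $j$ is assigned sum to one, so the selected one is positive. By induction, $d_i(j)>-1$. Since $\sum_id_i(j)=0$, also $|d_i(j)|\le k$.

We have $\int_0^Pf_i=P_i$, so the numbers $d_i(P/R)$ are integers. They must therefore all vanish, and rounding errors do not accumulate across periods.

*Step 2: Cost.* The number of blocks inside $J_i$ that are not assigned to $i$ is at most
$$2k+\frac1R\int_{J_i}(1-f_i)\le2k+\frac1R\int_0^P\mathbb P(\xi>u)\,du\le2k+\frac{C\chi b}{R^2}.$$
Thus the cycle in use changes $O(1+\chi b/R^2)$ times per period. Blocks consist of whole cycles, and each change alters the cost by $O(1)$. The sum of $\mathcal C[A_{t-1},A_t]-\alpha$ over one period is therefore at most
$$-(\alpha-\mathcal C(q^*))P-K_2(\alpha-\alpha_{\min})R+CR+C\chi b/R^2.$$

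If $\alpha\le\alpha_{\max}$, the last term is at most $CR$. If $\alpha>\alpha_{\max}$, it is $o(b)$ and is absorbed by the first term. In both cases, a large $K_2$ makes the sum at most $-1$.

The period is $O(b)$, so the sum up to any time $t$ is at most $Cb-ct/b$. The ARL is finite as in Appendix F, and it is at least $\gamma$. Taking expectations at $\tau_\pi$ proves feasibility.

*Step 3: The smoothed information rate decreases slowly.* Fix $m$ and put $G(t)=\sum_iD_m(q_i)\int_0^tf_i$. The function $G'$ is positive and Lipschitz. We claim that, almost everywhere,
$$-G''\le\kappa(G')^2,\qquad\kappa=C/\ell.\tag{27}$$
If $\chi=1$, this follows from $|f_i'|\le1/\ell$ and $G'\ge c$.

Otherwise $\xi$ has the decreasing density $\phi(u)=\ell/(\ell+u)^2$ on $u>0$. Let $u\in(0,P)$ be the time elapsed at $t$ since the latest right endpoint of $J_i+P\mathbb Z$. Then
$$-f_i'(t)\le\sum_{j\ge0}\big[\phi(u+jP)-\phi(u+jP+P_i)\big]\le\phi(u),$$
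while
$$f_i(t)\ge\mathbb P(u<\xi\le u+P_i)\ge\frac{c\ell}{\ell+u}.$$
So $-f_i'\le Cf_i^2/\ell$. Multiply by $D_m(q_i)$, sum over $i$, and use $f_i\le CG'$ whenever $D_m(q_i)>0$. This gives (27).

For $F=G^{-1}$, (27) says that $(\log F')'\le\kappa$. Hence $F(y)$ is an increasing concave function of $e^{\kappa y}$.

*Step 4: Delay.* Let the change occur at $s+1$. With $x=\log(M\gamma)+1$, we have $\tau_\pi\le T=T_x$. Write $\hat t$ for the number of steps up to $t$ that were not appended in step 4 of the construction. Appended steps contribute nonnegative information, so Step 1 gives
$$G(\hat T)\le G(\hat s)+\Delta_x+CR.$$
Since $\kappa x+\log x\le CR$, Jensen's inequality and Lemma 2(d) yield
$$\mathbb E\hat T\le F\big(G(\hat s)+CR+\kappa^{-1}\log\mathbb Ee^{\kappa\Delta_x}\big)\le F\big(G(\hat s)+b+CR\big).$$
By periodicity,
$$G(\hat s+P)-G(\hat s)=\sum_iP_iD_m(q_i)\ge b+(IK_1-C)R.$$
For large $K_1$, it follows that $\mathbb E(\hat T-\hat s)\le P$.

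Finally, $T-s\le(1+K_2R/P)(\hat T-\hat s)+K_2R$. Therefore
$$\mathbb E(T-s)\le P+2K_2R=b/I+O(R),$$
uniformly in $m$, the change point and the past observations. ∎
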